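# Optimal approximation factors for 2-norm k-hyperplane clustering via joint disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the 2-norm $k$-Hyperplane Clustering problem in $\mathbb R^n$ can be bounded from below when its norm constraints are replaced by a data-independent disjunction of $N$ convex sets. The polyhedral-norm relaxations of Coniglio (2026) achieve the factor $1/n$ with $n^k$ sets and the factor $1/\sqrt n$ with $(n2^{n-1})^k$ sets. For every fixed $\delta>0$, every $k$, and every $N\ge n^{1+\delta}$, we prove that the best possible factor is
$$\frac{2+o(1)}{n}\left(\frac{\log (N/n)}{k}+\log\log N\right)$$
whenever this quantity tends to zero, and we determine it up to constants otherwise. In particular, $n^{1+\delta}$ polyhedra give a factor of at least $(2-o(1))\log\log n/n$, however large $k$ is. We also show that exactly $n$ sets are needed for a positive factor, and that a number of sets independent of $k$ suffices for any factor below 1. Our relaxations constrain all the hyperplanes jointly and exploit the freedom to relabel them.

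## 1 Introduction

Given points $a_1,\dots,a_m\in\mathbb R^n$, the 2-norm *$k$-Hyperplane Clustering* problem ($k$-HC$_2$) is to place $k$ hyperplanes so that the total squared Euclidean distance from the points to their union is as small as possible. Bradley & Mangasarian (2000) introduced it and gave a heuristic, and Amaldi & Coniglio (2013) studied an exact mixed-integer formulation. Deciding whether the optimal value is zero is NP-hard already in the plane (Megiddo & Tamir, 1982).

Spatial branch-and-bound (SBB) methods must relax the nonconvex constraints $\|w_j\|_2\ge1$ on the normals $w_1,\dots,w_k$. Coniglio (2026, Theorem 1) shows that substituting a scaled $p$-norm changes the optimal value by a bounded factor. The factor is $1/n$ for each of the 1- and $\infty$-norms, and $1/\sqrt n$ when both are imposed. Compact mixed-integer relaxations of general quadratic constraints, with arbitrary accuracy, are given by Dong & Luo (2018) and Beach et al. (2020). All these techniques relax each of the $k$ constraints separately. The formulations are short, but the disjunctions they encode have at least $n^k$ terms as soon as the factor is positive (Proposition 3 below).

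**Contributions.** We find the optimal trade-off between the approximation factor and the number of terms, including the leading constant (Theorem 1). The table lists some consequences of our results.

| Guarantee | Terms in Coniglio (2026) | Terms in this paper |
|---|---|---|
| positive factor | $n^k$ | $n$ (optimal) |
| factor $1/n$ | $n^k$ | $n^{1+o(1)}$ (optimal exponent) |
| factor $(2-o(1))\log\log n/n$ | $(n2^{n-1})^k$ | $\lceil n^{1+\delta}\rceil$ |
| factor $1/\sqrt n$, for $\log k=o(\sqrt n)$ | $(n2^{n-1})^k$ | $e^{(1/2+o(1))k\sqrt n}$ (optimal exponent) |
| factor $1-\varepsilon$ | not obtained | independent of $k$ |

These counts concern the norm constraints. They do not include the work of assigning points to hyperplanes.

## 2 Preliminaries

Throughout, $n\ge2$, logarithms are natural, $[k]=\{1,\dots,k\}$, $\|\cdot\|$ is the 2-norm, and $\mathbb S$ is the unit sphere of $\mathbb R^n$. We write $d(a,H)$ for the Euclidean distance from a point to a hyperplane. A data set $A=(a_1,\dots,a_m)$ is a finite list of points, possibly with repetitions. Let
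$$\operatorname{cost}_A(w,\gamma):=\sum_{i=1}^m\min_{j\in[k]}(a_i^\top w_j-\gamma_j)^2,\qquad \operatorname{OPT}(A):=\min_{w\in\mathbb S^k,\ \gamma\in\mathbb R^k}\operatorname{cost}_A(w,\gamma).$$

**Definition 1.** An *$N$-term relaxation* is a family $\mathcal C$ of at most $N$ nonempty convex sets $C_t\subseteq(\mathbb R^n)^k$, called its terms. Its value is
$$\operatorname{LB}_{\mathcal C}(A):=\inf\Big\{\operatorname{cost}_A(w,\gamma):w\in\bigcup\nolimits_t C_t,\ \gamma\in\mathbb R^k\Big\}.$$
It has *factor* $\rho$ if, for every data set $A$,
$$\rho\operatorname{OPT}(A)\le \operatorname{LB}_{\mathcal C}(A)\le\operatorname{OPT}(A).$$
We denote by $\rho^*(n,k,N)$ the supremum of the factors of $N$-term relaxations.

This is the notion of approximation in Theorem 1 of Coniglio (2026). For example, the $\infty$-norm relaxation of that paper has one term $\{w:w_{jh_j}\ge1/\sqrt n,\ j\in[k]\}$ for each $(h_1,\dots,h_k)\in[n]^k$. Its multi-norm relaxation also fixes the signs of the remaining coordinates.

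## 3 Approximating $k$-HC$_2$ using joint disjunctions

A *template* is a list $V=(v_1,\dots,v_k)$ of vectors in $\mathbb R^n$. We call its $k$ positions *slots*. The template *serves* $u\in\mathbb S^k$ at threshold $\tau>0$ if some permutation $\pi$ of $[k]$ satisfies
$$|v_{\pi(j)}^\top u_j|\ge\tau\qquad\text{for all } j\in[k].$$
A *$\tau$-cover* is a family of templates, made of vectors of norm at most 1, such that every $u\in\mathbb S^k$ is served at threshold $\tau$ by one of them. With templates $V_t=(v_{t1},\dots,v_{tk})$ we associate the polyhedra
$$C_t:=\{w:\ v_{tj}^\top w_j\ge\tau,\ j\in[k]\}.\tag{1}$$
All results of this section are proved in Appendix B.

**Lemma 1.** *For a $\tau$-cover, the sets (1) form a relaxation with factor $\tau^2$. Moreover, adding the constraint $w\in\bigcup_tC_t$ to $k$-HC$_2$ does not change its optimal value.*

Conversely, every relaxation gives rise to templates with an averaged covering property.

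**Lemma 2.** *Let $\{C_t\}$ have factor $\tau^2$, with $\tau>0$. There are unit vectors $v_{tl}$, each depending only on the projection of $C_t$ onto $w_l$, with the following property. For every $u\in\mathbb S^k$ and all positive rationals $\beta_1,\dots,\beta_k$ summing to 1, there are an index $t$ and a permutation $\pi$ such that all the numbers $v_{t,\pi(j)}^\top u_j$ are nonzero and*
$$\sum_{j=1}^k\beta_j\,|v_{t,\pi(j)}^\top u_j|\ge\tau.$$

**Rationale.** A solution is an unordered collection of hyperplanes, so a term only has to admit some matching between normals and slots. Removing relabelled copies from the $\infty$-norm relaxation still leaves $\binom{n+k-1}{k}$ terms, because the exact number of normals using each coordinate must be specified. We specify such numbers only roughly. A small reserve of flexible slots takes the normals that are left over, and normals that fit every flexible slot fill the rest of the reserve.

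**Novelty.** For $k=1$, a cover is a covering of the sphere by pairs of opposite caps. The order $\log(N/n)/n$ is then classical (see Bárány & Füredi, 1988; Kochol, 1994), and the constant 2 appears in Jones & McPartlon (2020), who use coverings of Böröczky & Wintsche (2003). Our contribution is the dependence on $k$, in particular the term $\log\log N$ that persists for all $k$.

Several ingredients come from elsewhere. Discarding order saves about $\log k!$ in source coding (Varshney & Goyal, 2006). Rounding multiplicities is the usual way to cover spaces of measures in an average-cost transport metric (Bolley et al., 2007, Theorem A.1), whereas a cover must match *every* normal well. Our reserve is an instance of the absorbing method (Rödl et al., 2006). The upper bound on $\rho^*$ adapts the Gaussian slab argument of Gluskin (1989), using the correlation inequality of Royen (2014).

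### 3.1 The general case

Let
$$\Lambda:=\frac{\log(N/n)}{k}+\log\log N.$$

**Theorem 1.** *Fix $\delta\in(0,1]$, and let $n\ge2$, $k\ge1$ and $N\ge n^{1+\delta}$ be integers.*

*(a) There are a constant $c_\delta>0$ and an absolute constant $\bar c$ such that*
$$c_\delta\min\{1,\Lambda/n\}\le\rho^*(n,k,N)\le\bar c\,\min\{1,\Lambda/n\}.$$

*(b) Along every sequence of such triples with $\Lambda/n\to0$,*
$$\rho^*(n,k,N)=(2+o(1))\,\Lambda/n.$$

*In both parts, the lower bound is achieved by a cover.*

The two directions rest on the following propositions.

**Proposition 1.** *If $N\ge\max\{n,3\}$, $\varepsilon\in(0,1)$ and $\Lambda\le\varepsilon^2n/8$, then*
$$\rho^*(n,k,N)\le\frac{2}{(1-\varepsilon)n}\Big(\Lambda+2+\log\frac{64}{\varepsilon^2}\Big).$$

**Proposition 2.** *For each $\delta\in(0,1]$ there are $K$ and $N_0$ such that, whenever $N\ge\max\{N_0,n^{1+\delta}\}$, there is a $\tau$-cover with at most $N$ templates and*
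$$\tau\ge\frac{(1-o(1))\sqrt{2\Lambda}}{\sqrt n+K\sqrt{\log n+\Lambda}}.$$
*Here $o(1)$ tends to zero as $N\to\infty$, uniformly in $n$ and $k$.*

**Corollary 1.** *Let $n\to\infty$.*

*(a) For each fixed $\delta>0$ and every $k$, $\lceil n^{1+\delta}\rceil$ terms suffice for the factor $(2-o(1))\log\log n/n$. If $k\ge\log n$, no number of terms polynomial in $n$ gives a factor above $(2+o(1))\log\log n/n$.*

*(b) If $\log k=o(\sqrt n)$, the least number of terms giving the factor $1/\sqrt n$ is $e^{(1/2+o(1))k\sqrt n}$.*

### 3.2 The case of $n$ terms

The smallest useful relaxation has exactly $n$ terms, and it can be written down explicitly.

**Proposition 3.** *For each $n$ there is $\sigma_n>0$ such that, for every $k$, there is a $\sigma_n$-cover with $n$ templates. Every relaxation with a positive factor has at least $n$ terms. If its terms are all the products of $k$ sets, one from each of $k$ families of convex subsets of $\mathbb R^n$, then it has at least $n^k$ terms.*

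Together with Corollary 1(a), this shows that the least number of terms giving the factor $1/n$ is $n^{1+o(1)}$, uniformly in $k$.

### 3.3 Factors close to 1

**Proposition 4.** *Let $0<\varepsilon<1/11$ and $L=\lfloor(3/\varepsilon)^n\rfloor$. For every $k$, there is a relaxation of the form (1) with factor $1-11\varepsilon$ and at most $L(1+L^2/\varepsilon^3)^L$ terms.*

The doubly exponential dependence on $n$ is unavoidable: for $k\ge\log N$, Theorem 1 bounds the factor by $\bar c(1+\log\log N)/n$. The relaxation of Proposition 4 rescales the normals. We claim it only as a bound on the optimal value, and not as a constraint that can be added to $k$-HC$_2$.

## 4 Solving the strengthened formulation via SBB

Take a formulation of $k$-HC$_2$ with the bounds $w_j\in[-1,1]^n$ and without symmetry-breaking constraints. By Lemma 1, a $\tau$-cover with $N$ templates can be added to it through
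$$\sum_{t=1}^Ny_t=1,\qquad y\in\{0,1\}^N,\qquad v_{tj}^\top w_j\ge-\sqrt n+(\sqrt n+\tau)y_t\quad(t\in[N],\ j\in[k]).\tag{2}$$
Branching on $y_1,\dots,y_{N-1}$ in turn produces $N$ leaves, and the $t$-th leaf enforces $w\in C_t$. Lemma 1 therefore gives the following.

**Corollary 2.** *After $N-1$ branchings on (2), the linear constraints of every leaf imply $\|w_j\|\ge\tau$ for all $j$. Minimizing $\operatorname{cost}_A$ over these leaves, with the 2-norm constraints dropped, gives a value in $[\tau^2\operatorname{OPT}(A),\operatorname{OPT}(A)]$.*

Thus $n-1$ branchings exclude all zero normals, and $n^{1+o(1)}$ branchings secure the factor $1/n$, for every $k$.

For comparison, Proposition 4 of Coniglio (2026) states a bound of $k(n-1)$ nodes for the $\infty$-norm formulation. Its proof bounds the depth of the tree, and the number of leaves is $n^k$. Indeed, while two selector variables of a hyperplane $j$ remain free, setting both to $1/2$ keeps $w_j=0$ feasible in the linear relaxation.

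Corollary 2 has two limitations. The problem at each leaf still contains the assignment of points to hyperplanes. Also, (2) uses the sign and label symmetries, so constraints that break these symmetries in another way must be omitted.

## 5 Concluding remarks

We have determined the best approximation factor of an $N$-term relaxation of $k$-HC$_2$ for $N\ge n^{1+\delta}$, and shown that an almost linear number of terms improves on the factor $1/n$ for any number of hyperplanes. The covers of Proposition 2 are random, their constants are large, and we have not tested them computationally. Two questions remain open: whether there are explicit covers of similar quality, and whether $O(n)$ terms give a factor $\Omega(1/n)$ for all $k$.

## A Standard tools

Let $Z$ be a standard normal variable, $Q(s):=\Pr(|Z|\ge s)$, and $g$ a standard Gaussian vector in $\mathbb R^n$.

**(F1)** For $s\ge0$, $\frac12e^{-(s+1)^2/2}\le Q(s)\le e^{-s^2/2}$. In particular, $Q(s)\ge e^{-s^2}$ for $s\ge3$. Also, $\Pr(|Z+b|\ge s)\ge Q(s)$ for every $b\in\mathbb R$.

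**(F2)** $\Pr(\|g\|\ge\sqrt n+s)\le e^{-s^2/2}$ and $\Pr(\|g\|^2\le(1-\varepsilon)n)\le e^{-\varepsilon^2n/4}$.

**(F3)** Let $X$ be binomial with $T$ trials. If the success probability is at least $p$, then $\Pr(X\le Tp/2)\le e^{-Tp/8}$. If it is at most $p$, then for every $x>0$,
$$\Pr(X\ge x)\le\min\{(eTp/x)^x,\ (Tp)^{\lceil x\rceil}\}.$$

**(F4)** For $0<\varepsilon\le1$, the sphere $\mathbb S$ contains an $\varepsilon$-net with at most $(3/\varepsilon)^n$ points.

**(F5)** (Royen, 2014.) If $K_1,\dots,K_N$ are closed, convex and symmetric about the origin, and $x$ is a standard Gaussian vector, then $\Pr(x\in\bigcap_tK_t)\ge\prod_t\Pr(x\in K_t)$.

## B Proofs of the theoretical results

### Proof of Lemma 1

Take a solution with unit normals. After relabelling its hyperplanes and changing the sign of some pairs $(w_j,\gamma_j)$, it lies in some $C_t$ and has the same cost. This proves the second claim and $\operatorname{LB}\le\operatorname{OPT}$.

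If $w\in C_t$, then $\|w_j\|\ge\tau$ for every $j$. Each squared residual is therefore at least $\tau^2$ times the corresponding squared distance, so $\operatorname{cost}_A(w,\gamma)\ge\tau^2\operatorname{OPT}(A)$. $\square$

### Proof of Lemma 2

*I. Pinning hyperplanes with data.* Let $H_1,\dots,H_k$ be distinct hyperplanes. On each $H_j$, choose $k(n-1)+1$ points, any $n$ of which are affinely independent. Let $P$ consist of all the chosen points.

Suppose that a sequence of tuples of hyperplanes $(G_1^\nu,\dots,G_k^\nu)$ satisfies $\min_ld(p,G_l^\nu)\to0$ for every $p\in P$. We claim that, along a subsequence, there is a permutation $\pi$ with $G^\nu_{\pi(j)}\to H_j$ for all $j$. Convergence refers to the unit normal and the offset, up to a common sign.

Pass to a subsequence on which the index of a nearest hyperplane is constant for each $p$. By pigeonhole, some index $\pi(j)$ receives $n$ of the points chosen on $H_j$. The normalized parameters of $G^\nu_{\pi(j)}$ are then bounded, and each of their limit points describes a hyperplane through these $n$ points, which must be $H_j$. Since the $H_j$ are distinct, $\pi$ is injective. This proves the claim.

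*II. Every $w\in C_t$ satisfies $\|w_j\|\ge\tau$ for all $j$.* If some $w_j$ were zero, $\operatorname{LB}$ would vanish on every data set. This is impossible, since $kn+1$ points in general position have $\operatorname{OPT}>0$. We can therefore choose $\gamma$ so that the hyperplanes $H_l=\{x:w_l^\top x=\gamma_l\}$ are distinct.

Fix $j$, and choose a point $z$ with $r:=d(z,H_j)=\min_ld(z,H_l)>0$. Let $A_\nu$ consist of $z$ and $\nu$ copies of $P$. Then
$$\operatorname{LB}(A_\nu)\le\|w_j\|^2r^2,\qquad\operatorname{OPT}(A_\nu)\le r^2.$$
An optimal tuple for $A_\nu$ passes within $r/\sqrt\nu$ of each point of $P$. By Step I, $\operatorname{OPT}(A_\nu)\to r^2$ along a subsequence. Hence $\tau^2\le\|w_j\|^2$.

The closure of the projection of $C_t$ onto $w_l$ is thus a convex set at distance at least $\tau$ from the origin. Let $v_{tl}$ be the direction of its point of least norm. Then
$$v_{tl}^\top w_l\ge\tau\qquad\text{for all }w\in C_t.\tag{3}$$

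*III. The averaged inequality.* Write $\beta_j=b_j/b$ with positive integers $b_j$ and $b$. Choose distinct hyperplanes $H_j$ with normals $u_j$, and let $P$ be as in Step I. Choose $r>0$ and points $z_j$ such that
$$d(z_j,H_j)=r,\qquad \tau^2d(z_j,H_l)^2>br^2\quad(l\ne j).$$
To obtain them, take a point of $H_j$ that lies on no other $H_l$ and move it by $ru_j$, with $r$ small.

Let $A_\nu$ consist of $\nu$ copies of $P$ and $b_j$ copies of each $z_j$. We have $\operatorname{LB}(A_\nu)\le\operatorname{OPT}(A_\nu)\le br^2$. Along a subsequence, there are therefore a fixed $t$ and solutions $(w^\nu,\gamma^\nu)$ with $w^\nu\in C_t$ and cost at most $br^2+1/\nu$.

By Step II, the hyperplanes $G_l^\nu$ of these solutions satisfy the hypothesis of Step I. We may thus assume $G^\nu_{\pi(j)}\to H_j$. For large $\nu$, the minimum defining the cost of $z_j$ is attained at the index $\pi(j)$, since any other index would by itself cost more than $br^2+1/\nu$. It follows that
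$$\limsup_\nu\sum_j\beta_j\|w^\nu_{\pi(j)}\|^2\le1.$$
Along a further subsequence, $w^\nu_{\pi(j)}\to c_ju_j$ with $\sum_j\beta_jc_j^2\le1$. By (3), $|c_j|\,|v_{t,\pi(j)}^\top u_j|\ge\tau$, so all these inner products are nonzero. Convexity of $x\mapsto x^{-1/2}$ gives
$$\sum_j\beta_j|v_{t,\pi(j)}^\top u_j|\ge\tau\sum_j\frac{\beta_j}{|c_j|}\ge\tau\Big(\sum_j\beta_jc_j^2\Big)^{-1/2}\ge\tau.\qquad\square$$

### Proof of Proposition 1

Consider a relaxation with factor $\tau^2>0$, and take the vectors of Lemma 2. Let $r:=\min\{k,\lfloor\log N\rfloor\}$. Split $[k]$ into groups $J_1,\dots,J_r$, each of size at least $k/(2r)$. For $x=(x_1,\dots,x_r)\in(\mathbb R^n)^r$, define the seminorms
$$S_t(x):=\max_\pi\sum_{i=1}^r\frac1{|J_i|}\sum_{j\in J_i}|v_{t,\pi(j)}^\top x_i|.$$
Apply Lemma 2 with $u_j=x_i/\|x_i\|$ and $\beta_j=1/(r|J_i|)$ for $j\in J_i$. This gives
$$\max_tS_t(x)\ge r\tau\min_i\|x_i\|,\tag{4}$$
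which also holds trivially if some $x_i$ is zero.

Let $x$ be standard Gaussian and $s:=\tau\sqrt{(1-\varepsilon)n}$. Jensen's inequality within each group gives
$$e^{sS_t(x)}\le\prod_{i=1}^r\Big(\frac{2r}{k}\sum_{l=1}^ke^{s|v_{tl}^\top x_i|}\Big).$$
The factors are independent, and each has expectation at most $4re^{s^2/2}$. By Markov's inequality,
$$\Pr(S_t(x)>rs)\le\xi:=\big(4re^{-s^2/2}\big)^r.$$

Suppose first that $\xi\le1/2$. If $S_t(x)\le rs$ for all $t$, then (4) gives $\min_i\|x_i\|^2\le(1-\varepsilon)n$. Using (F5), (F2) and $\log r\le\Lambda\le\varepsilon^2n/8$, we obtain
$$e^{-2N\xi}\le(1-\xi)^N\le re^{-\varepsilon^2n/4}\le e^{-\varepsilon^2n/8}.$$
Hence $\xi\ge\varepsilon^2n/(16N)$. This inequality also holds when $\xi>1/2$, because $N\ge n$. Taking logarithms,
$$\frac{(1-\varepsilon)n\tau^2}{2}\le\frac{\log(N/n)}r+\log r+\log\frac{64}{\varepsilon^2}\le\Lambda+2+\log\frac{64}{\varepsilon^2}.\qquad\square$$

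### Proof of Proposition 2

Implicit constants depend only on $\delta$, and $N$ is assumed sufficiently large. Put
$$\lambda:=\log(N/n),\qquad\theta:=\log\lambda,\qquad\Delta:=\lceil n\lambda^2\rceil,\qquad c:=257/\delta.$$
Since $N\ge n^{1+\delta}$, we have $\log n\le\lambda/\delta$. Hence $\lambda\to\infty$ and $\Lambda=\lambda/k+\theta+O(1)$.

*I. Reduction to a net.* Let $B:=\sqrt n+K\sqrt{\log n+\Lambda}$. By (F4), $\mathbb S$ has a $(1/B)$-net $\mathcal U$ with
$$|\mathcal U|\le(3B)^n\le e^{\Delta/2},$$
provided $N$ is large in terms of $K$ and $\delta$. A property that fails with probability $O(e^{-\Delta})$ for each fixed $u\in\mathcal U$ therefore holds on all of $\mathcal U$ with probability $1-o(1)$.

We will draw $e^{O(\log n+\Lambda)}$ independent standard Gaussian vectors, a number that does not depend on $K$. By (F2), for a suitable $K$ they all have norm at most $B$ with probability $1-o(1)$. From them we will build at most $N$ templates, whose vectors are no longer than the longest Gaussian vector. We will show that, with probability $1-o(1)$, every tuple in $\mathcal U^k$ is served at a threshold $s$ with
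$$s^2=(2+o(1))\Lambda.$$
Every tuple in $\mathbb S^k$ is then served at threshold $s-1$. Dividing all vectors by $B$ gives an $(s-1)/B$-cover, as required.

We say that a vector $v$ *accepts* $u\in\mathbb S$ if $|v^\top u|\ge s$.

*II. The case $k\le\lambda^{2(c+11)}$.* Let $T:=k\Delta$, $\lambda':=\log(N/T)=\lambda-O(\theta)$ and $x:=\lambda'/k$. Define
$$M:=\begin{cases}\lfloor ke^{x-2}\rfloor&\text{if }x\ge2,\\ \lfloor\lambda'/\log(k+1)\rfloor&\text{if }x<2.\end{cases}$$

- If $x\ge2$, then $M\ge k$, so $\binom{M+k-1}{k}\le(2eM/k)^k\le e^{\lambda'}$. Also, $\log M=x-\log x+\theta+O(1)$.
- If $x<2$, then $\binom{M+k-1}{k}\le(k+1)^M\le e^{\lambda'}$. Also, $\log M=\theta+O(\log\theta)$.

In both cases $\log M=(1+o(1))\Lambda$. Define $s$ by $Q(s)=\log(e^2k)/M$. Since $\log(e^2k)=O(\theta)$, (F1) gives $s^2=(2+o(1))\Lambda$.

Draw $T$ batches of $M$ Gaussian vectors. The templates are all the multisets of size $k$ taken from a single batch, so there are at most $Te^{\lambda'}=N$ of them.

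A batch contains no vector accepting a given $u$ with probability at most $e^{-MQ(s)}=1/(e^2k)$. By (F3), the probability that this happens for at least $\Delta$ batches is at most $e^{-\Delta}$. With probability $1-o(1)$, each $u\in\mathcal U$ therefore rules out fewer than $\Delta$ batches. Any $k$ net points then rule out fewer than $T$ batches, and a remaining batch provides a template that serves them.

*III. The case $k>\lambda^{2(c+11)}$: one batch.* Now $\Lambda=\theta+O(1)$. Let $M_0:=\lfloor\lambda/\theta^2\rfloor$, and define $s$ by $Q(s)=\theta^2/M_0$. By (F1), $s^2=(2+o(1))\Lambda$ and $9\le s^2\le2\theta$.

Put $\kappa:=\min\{n,k\}$ and $\alpha:=\lambda^{-c}$. We use two levels of flexible vectors, with parameters
$$\eta_1:=1,\qquad q_1:=\lambda^{-8},\qquad M_1:=\lceil\lambda^{10}\rceil,$$
$$\eta_2:=\Big(1+\frac{\delta\log\kappa}{32\,\theta}\Big)^{-1/2},\qquad q_2:=\lambda^{-8}\kappa^{-\delta/4},\qquad M_2:=\min\{\lceil n^2\lambda^{12}\rceil,\lfloor\alpha k/8\rfloor\}.$$
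For $\ell=1,2$, these satisfy
$$q_\ell=e^{-8\theta/\eta_\ell^2},\qquad M_\ell\le\frac{\alpha k}{8},\qquad q_\ell M_\ell\ge\lambda^2,\qquad\eta_\ell^2\log(4M_\ell)\le\frac{77\,\theta}{\delta}.\tag{5}$$
For the third relation, note that $q_2\alpha k\ge\lambda^{-8-c}k^{3/4}\ge\lambda^3$. For the fourth, note that $\log(4M_2)\le2\log\kappa+13\theta$ and $\eta_2^2\log\kappa\le32\theta/\delta$.

A batch now consists of independent Gaussian vectors $g_0,g_1,\dots,g_{M_0}$ and $h_{\ell i}$, for $\ell=1,2$ and $i\in[M_\ell]$. Its *flexible vectors* are
$$f_{\ell i}:=\tfrac12(g_0+\eta_\ell h_{\ell i}).$$
Relative to a batch, a unit vector $u$ is

- *missed at level 0* if none of $g_1,\dots,g_{M_0}$ accepts it;
- *missed at level $\ell\in\{1,2\}$* if fewer than $q_\ell M_\ell/2$ of the vectors $f_{\ell i}$ accept it;
- *universal* if all the flexible vectors accept it.

Fix $u$, and let $p_\ell$ be the probability that it is missed at level $\ell$. Given $g_0$, the vectors $f_{\ell i}$ accept $u$ independently. By (F1) and (5), each does so with probability at least $Q(2s/\eta_\ell)\ge e^{-4s^2/\eta_\ell^2}\ge q_\ell$. Using (F3) for $\ell=1,2$, we get
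$$p_0\le e^{-\theta^2}=\lambda^{-\theta},\qquad p_\ell\le e^{-q_\ell M_\ell/8}\le e^{-\lambda^2/8}\quad(\ell=1,2).\tag{6}$$

By (F1) and a union bound, with probability at least $1/2$ we have $|h_{\ell i}^\top u|\le\sqrt{2\log(4M_\ell)}$ for all $\ell$ and $i$. On this event, (5) gives $\eta_\ell|h_{\ell i}^\top u|\le13\sqrt{\theta/\delta}$. Since $2s\le3\sqrt{\theta/\delta}$, the vector $u$ is universal if, in addition, $|g_0^\top u|\ge16\sqrt{\theta/\delta}$. By independence and (F1),
$$\Pr(u\text{ is universal})\ge\tfrac12\lambda^{-256/\delta}\ge\alpha.\tag{7}$$

*IV. A list of batches that works for every tuple.* Set
$$b_0:=\frac{64}{\alpha q_1},\qquad b_1:=\frac{64}{\alpha q_2},\qquad b_2:=k,\qquad T:=\Big\lceil\frac{\lambda b_1\Delta}{\alpha}\Big\rceil,\qquad x_\ell:=\frac{\alpha T}{12\,b_\ell}.$$
Since $\kappa^{\delta/4}\le e^{\lambda/4}$, we have $T\le ne^{\lambda/4}\lambda^{O(1)}$, and so $\log T=O(\lambda)$. Draw $T$ independent batches. As $\kappa\le n$, they contain $(n\lambda)^{O(1)}$ Gaussian vectors, as announced in Step I.

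We claim that, with probability $1-o(1)$, every $u\in\mathcal U$ is universal for at least $\alpha T/2$ batches and is missed at level $\ell$ by fewer than $x_\ell$ batches, for $\ell=0,1,2$. It suffices to bound each of the four failure probabilities by $e^{-\Delta}$ for a fixed $u$. We use (F3), (6) and (7).

- *Universality.* The failure probability is at most $e^{-\alpha T/8}\le e^{-\Delta}$.
- *Levels 0 and 1.* We have $x_\ell\ge\Delta$. Moreover, $b_0/\alpha=\lambda^{O(1)}$ and $b_1/\alpha=e^{O(\lambda)}$, so $eTp_\ell/x_\ell=12e\,b_\ell p_\ell/\alpha\le1/e$. The failure probability is at most $e^{-x_\ell}\le e^{-\Delta}$.
- *Level 2.* Since $\log T=O(\lambda)$ and $q_2M_2\ge\lambda^2$, we have $Tp_2\le e^{-q_2M_2/16}$. The failure probability is thus at most $\exp(-\lceil x_2\rceil q_2M_2/16)$. If $M_2=\lceil n^2\lambda^{12}\rceil$, then $q_2M_2/16\ge n\lambda^4/16\ge\Delta$. Otherwise $M_2\ge\alpha k/16$, and
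$$\frac{x_2q_2M_2}{16}\ge\frac{\alpha^2q_2T}{3072}\ge\frac{\lambda\Delta}{48}\ge\Delta.$$

This proves the claim. Suppose that its conclusion holds, and let $(u_1,\dots,u_k)\in\mathcal U^k$. For a batch, let $U$ be the set of indices $j$ for which $u_j$ is universal, and let $E_\ell$ be the set of those for which it is missed at level $\ell$. The average of $|U|-\sum_{\ell=0}^2b_\ell|E_\ell|$ over the batches is at least $k(\alpha/2-3\alpha/12)=\alpha k/4$. Since $|U|\le k$, some batch satisfies
$$|U|\ge\alpha k/4,\qquad|E_0|<k/b_0,\qquad|E_1|<k/b_1,\qquad E_2=\emptyset.\tag{8}$$

*V. The templates.* For $\ell=1,2$, let $\mu_\ell:=\lfloor\alpha k/(8M_\ell)\rfloor$. By (5), $\alpha k/16\le\mu_\ell M_\ell\le\alpha k/8$. Put
$$F:=\mu_1M_1+\mu_2M_2\le\alpha k/4,\qquad D:=\lceil k/(b_0M_0)\rceil.$$
We form one template for each batch and each choice of nonnegative multiples $k_1,\dots,k_{M_0}$ of $D$ with $\sum_ik_i\le k-F$. It has $k_i$ copies of $g_i$ and $\mu_\ell$ copies of each $f_{\ell i}$. Any remaining slots hold further copies of $f_{11}$.

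Each $k_i$ takes at most $b_0M_0+1=\lambda^{O(1)}$ values. The number of templates is therefore at most
$$T(b_0M_0+1)^{M_0}\le n\exp\big(\lambda/4+O(\theta)+O(\lambda/\theta)\big)\le N.$$

*VI. The matching.* Given a tuple in $\mathcal U^k$, take a batch satisfying (8), and set aside $R\subseteq U$ with $|R|=F$.

Each $j\notin R\cup E_0$ selects one of $g_1,\dots,g_{M_0}$ that accepts $u_j$. Let $k_i$ be the number of indices selecting $g_i$, rounded down to a multiple of $D$. In the corresponding template, match $k_i$ of these indices to the copies of $g_i$. The set $X$ of unmatched indices outside $R$ satisfies
$$|X|\le|E_0|+M_0(D-1)\le2k/b_0=\alpha q_1k/32.$$
The free slots are exactly the flexible ones, and there are $F+|X|$ of them.

For $\ell=1,2$ and $j\notin E_\ell$, at least $\mu_\ell q_\ell M_\ell/2\ge\alpha q_\ell k/32$ slots of level $\ell$ accept $u_j$. We can therefore match $X\setminus E_1$ greedily to slots of level 1. Since $E_2=\emptyset$ and $|E_1|<\alpha q_2k/64$, we can also match $X\cap E_1$ greedily to slots of level 2.

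Exactly $F$ flexible slots remain. Each of them accepts $u_j$ for every $j\in R$, so the indices of $R$ complete the matching. $\square$

### Proof of Proposition 3

*I. Construction.* Normalize the $2n^3$ vectors $(1,i,\dots,i^{n-1})$, $i\in[2n^3]$. Any $n$ of them are linearly independent. By compactness, there is $\sigma_n>0$ such that each $u\in\mathbb S$ satisfies $|v^\top u|<\sigma_n$ for at most $n-1$ of these vectors $v$. We say that such a $v$ *rejects* $u$.

Let $M:=\min\{k,2n^2\}$. Form $n$ templates from disjoint sets of $M$ vectors, repeating each vector $\lfloor k/M\rfloor$ or $\lceil k/M\rceil$ times.

Suppose that no template serves $u\in\mathbb S^k$ at threshold $\sigma_n$. By Hall's theorem, for each template $t$ there are $r_t\ge1$ indices and $s_t\ge1$ slots, with $r_t+s_t\ge k+1$, such that all these slots reject all the corresponding $u_j$. We count the pairs $(j,v)$ in which $v$ rejects $u_j$. There are at most $k(n-1)$ of them.

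If $M=k$, the slots hold distinct vectors. There are then at least $\sum_tr_ts_t\ge nk$ pairs, a contradiction.

If $M=2n^2<k$, the $s_t$ slots hold at most $n-1$ distinct vectors, each repeated at most $2k/M=k/n^2$ times. Hence $s_t<k/n$ and $r_t>k-k/n$. There are then at least $\sum_tr_t>k(n-1)$ pairs, again a contradiction.

*II. Lower bounds.* Suppose that the terms of a relaxation with a positive factor have fewer than $n$ distinct projections onto some $w_l$. Then some unit vector is orthogonal to all the vectors $v_{tl}$ of Lemma 2. Taking every $u_j$ equal to it contradicts that lemma. Each $w_l$ thus has at least $n$ distinct projections, which gives both bounds. $\square$

### Proof of Theorem 1

Note that $N\ge3$, so $\Lambda\ge\log\log3>0$.

(a) If $\Lambda\le n/32$, the upper bound follows from Proposition 1 with $\varepsilon=1/2$. Otherwise it follows from $\rho^*\le1$.

For $N$ above a constant depending on $\delta$, Proposition 2 and Lemma 1 give the factor
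$$\frac{\Lambda}{2n+2K^2(\log n+\Lambda)},$$
which is at least a constant times $\min\{1,\Lambda/n\}$. For smaller $N$, only finitely many values of $n$ occur, and Proposition 3 gives the factor $\sigma_n^2$ for every $k$.

(b) If $\Lambda/n\to0$, then $n\to\infty$, and hence $N\to\infty$ and $\Lambda\to\infty$. Proposition 2 and Lemma 1 give $\rho^*\ge(2-o(1))\Lambda/n$. Proposition 1 gives $\limsup n\rho^*/\Lambda\le2/(1-\varepsilon)$ for every $\varepsilon\in(0,1)$. $\square$

### Proof of Corollary 1

The function $\rho^*$ is nondecreasing in $N$. If $n^{1+\delta}\le N\le n^{O(1)}$, then $\log\log n\le\Lambda=O(\log n)$, and $\Lambda=\log\log n+O(1)$ when $k\ge\log n$. Theorem 1(b) gives (a).

If $\log k=o(\sqrt n)$ and $N=\lceil e^{bk\sqrt n}\rceil$ for a fixed $b>0$, then $\Lambda=(b+o(1))\sqrt n$. Hence $\rho^*=(2b+o(1))/\sqrt n$. Taking $b$ on either side of $1/2$ gives (b). $\square$

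### Proof of Proposition 4

By (F4), there is an $\varepsilon$-net $\mathcal Z\subset\mathbb S$ with $L$ points. For $z_0,z\in\mathcal Z$, choose $\sigma\in\{-1,1\}$ with $\sigma z^\top z_0\ge0$, and let
$$v(z_0,z):=\frac{z+4\varepsilon\sigma z_0}{1+4\varepsilon}.$$
This vector $v$ satisfies $\|v\|\le1$, $v^\top z\ge1-4\varepsilon$ and $|v^\top z_0|\ge2\varepsilon$. Consequently,
$$|v^\top u|\ge1-5\varepsilon\ \text{ if }\|u-z\|\le\varepsilon,\qquad|v^\top u|\ge\varepsilon\ \text{ if }\|u-z_0\|\le\varepsilon.\tag{9}$$

Let $D:=\lceil\varepsilon^3k/L^2\rceil$. A template is specified by a point $z_0$ and, for each $z\ne z_0$, a number of copies of $v(z_0,z)$ that is a multiple of $D$. The remaining slots hold $v(z_0,z_0)$. There are at most $L(1+L^2/\varepsilon^3)^L$ templates. Consider the sets (1) with
$$\tau^2:=\big((1-5\varepsilon)^{-2}+\varepsilon\big)^{-1}\ge1-11\varepsilon.$$
As in Lemma 1, $\operatorname{LB}(A)\ge\tau^2\operatorname{OPT}(A)$.

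For the other inequality, take an optimal solution with unit normals $u_j$, together with an optimal assignment of the data points. Group the hyperplanes by a net point nearest to their normal. Let $z_0$ be the point with the largest group, which has at least $k/L$ members. Round the sizes of the other groups up to multiples of $D$. This creates at most $L(D-1)\le\varepsilon^3k/L$ surplus slots, and so specifies a template.

Fill the surplus slots with the hyperplanes of least cost in the group of $z_0$. Their total cost is at most $\varepsilon^3\operatorname{OPT}(A)$. Put every other hyperplane in a slot of its own group.

If hyperplane $j$ occupies a slot with vector $v$, multiply $(u_j,\gamma_j)$ by $\tau/(v^\top u_j)$. After relabelling, the solution lies in one of the sets (1). By (9), its cost is at most
$$\tau^2\big((1-5\varepsilon)^{-2}+\varepsilon^{-2}\varepsilon^3\big)\operatorname{OPT}(A)=\operatorname{OPT}(A).\qquad\square$$
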